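# Limits of Sobolev Gradient Ascent: Barycenters of Three Smooth Densities Are P-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid methods for the exact Wasserstein barycenter, such as Sobolev gradient ascent (SGA), have cheap and highly parallel iterations. Their guarantees, however, require a number of iterations polynomial in $1/\varepsilon$. For two marginals, similar methods are observed to need only about $\log(1/\varepsilon)$. We show that a third marginal changes the complexity of the problem. Approximating the barycenter of three planar densities is P-complete under polylogarithmic-space reductions. This holds even if one density is uniform and the other two are bounded below and bounded in $C^k$, for any fixed $k$. The two-marginal problem is solvable in polylogarithmic space. Consequently, unless PSPACE = EXP, no method built from $c$-transforms, pushforwards, linear solves and two-marginal transport solves converges at a uniform linear rate on smooth positive inputs. The proof constructs a barycenter with a hole and places a linear program inside the hole.

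## 1 Introduction

Let $\mu_1,\dots,\mu_m$ be probability densities on $\Omega=[0,1]^d$, with positive weights $\alpha_i$ summing to one. Their Wasserstein barycenter (Agueh and Carlier, 2011) attains
$$\mathcal B^*=\min_\nu \mathcal B(\nu),\qquad \mathcal B(\nu)=\sum_{i=1}^m\frac{\alpha_i}{2}W_2^2(\mu_i,\nu).$$
Kim, Zhou, Zhu and Chen (2026) compute it by applying SGA to the concave dual
$$\mathcal D(f)=\sum_i\alpha_i\int f_i^c\,d\mu_i,\qquad \sum_i\alpha_if_i=0.$$
An iteration consists of $c$-transforms, pushforwards and Poisson solves. Under a boundedness assumption on the iterates, they prove an error of $O(T^{-1/2})$ after $T$ iterations.

SGA descends from the two-marginal method of Jacobs and Léger (2020), which in experiments reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Can a better analysis, a better preconditioner or a Newton step achieve this for barycenters, at least for smooth positive densities? Under a standard complexity assumption, the answer is no.

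### 1.1 Literature review

Other methods for the unregularized problem include the fixed-point iteration of Álvarez-Esteban et al. (2016) and the descent–ascent method of Kim et al. (2025). Chewi et al. (2020) prove linear convergence of Wasserstein gradient descent for Gaussian inputs. For two general marginals, Ganedi and Kouhkouh (2026) obtain algebraic rates for a mollified dual flow.

The hardness results we know concern discrete measures. Barycenters are NP-hard when $d$ and $m$ grow, and computable in polynomial time when $d$ is fixed (Altschuler and Boix-Adserà, 2021, 2022). Finding a *sparse* barycenter is NP-hard for three planar measures (Borgwardt and Patterson, 2021). Lin et al. (2020) show that the standard fixed-support linear program is not a minimum-cost flow problem. None of these results limits the convergence rate for smooth densities in the plane.

Our combinatorial step uses known ideas. It rests on the space-bounded interactive proofs of Fortnow and Lund (1993), presented in the manner of Goldwasser, Kalai and Rothblum (2015). Kalai, Raz and Regev (2016) also use interactive proofs to derive space hardness for linear programs. The expressive power of three marginal constraints appears in discrete tomography (Gardner, Gritzmann and Prangenberg, 1999) and in three-way transportation problems (De Loera and Onn, 2006). On the geometric side, Santambrogio and Wang (2016) show that barycenters need not inherit convex support.

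### 1.2 Contribution and limitation

We prove a dichotomy. For $m=2$ or $d=1$, the barycenter value can be approximated in polylogarithmic space. For every $m\ge3$ and $d\ge2$, it is P-complete, even on a class of uniformly smooth and uniformly positive densities. The main new ingredient is Theorem 5, which embeds a linear feasibility problem in such densities with only a polynomial loss of accuracy.

The resulting iteration bound is conditional and worst-case. Our reduction has quasi-polynomial size, so it excludes polylogarithmic iteration counts but does not identify an optimal polynomial rate. It gives no lower bound on total work, and we do not optimize the bounds on the densities.

### 1.3 Notations

We write $Q(x)=|x|^2/2$, $W^*$ for the Legendre transform, and $f^c(x)=\inf_{y\in\Omega}\{|x-y|^2/2-f(y)\}$. In the plane, $v^\perp$ is $v$ rotated by a right angle. Fix $e_1,e_2,e_3$ with $\sum e_i=0$ and $|e_i|^2=2/3$, and put
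$$t_i=\langle x,e_i\rangle,\qquad s_i=\langle x,e_i^\perp\rangle.$$
Then $\sum t_i=0$ and $\sum t_i^2=|x|^2$. Constants $c,C>0$ never depend on the instance being encoded.

## 2 Preliminary: the computational problem

Let $\mathcal C(k,\Lambda)$ be the set of probability densities on $\Omega$ with $\mu\ge1/\Lambda$ and $\|\mu\|_{C^k}\le\Lambda$. Fix $d$, $m$, $k\ge1$, $\Lambda$ and rational weights.

**Problem BAR.** The input lists the values of $\mu_1,\dots,\mu_m\in\mathcal C(k,\Lambda)$ on a grid of mesh $1/N$, each to accuracy $1/N$, together with a rational $\Theta$. Here $N$ exceeds a fixed constant. The task is to distinguish $\mathcal B^*\le\Theta$ from $\mathcal B^*\ge\Theta+N^{-1/2}$.

Let polyL be the class of problems solvable in polylogarithmic work space. It contains everything computed by uniform circuits of polylogarithmic depth (Borodin, 1977). It is believed that $\mathrm P\not\subseteq\mathrm{polyL}$. By padding, the inclusion would imply PSPACE = EXP.

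**Proposition 1.** *BAR is in P. If $m=2$ or $d=1$, it is in polyL.*

**Issues.** The classical P-completeness of linear programming does not settle the remaining cases. Its usual proof amplifies errors exponentially, whereas BAR sees only inverse-polynomial gaps. Moreover, discrete gadgets rely on concentrated mass separated by empty space, and $\mathcal C(k,\Lambda)$ allows neither. Section 3 removes the first obstacle and Section 4 the second.

## 3 Measures with three given projections

A *triple of size $L$* consists of measures $\lambda_1,\lambda_2,\lambda_3$ on $\mathbb Z\cap[-L,L]$ of equal total mass, whose atoms have mass 1 or 2. It is *feasible* if the $\lambda_i$ are the marginals of a nonnegative measure on $\{l_1+l_2+l_3=0\}$. It is *separated* if there are functions $\varphi_i:\operatorname{supp}\lambda_i\to[-1,1]$ such that
$$\sum_i\varphi_i(l_i)\ge0\ \text{ whenever }\sum_il_i=0,\qquad \sum_i\int\varphi_i\,d\lambda_i\le-1. \tag{1}$$

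**Lemma 2 (Gap for three projections).** *For every language in P there is a polylogarithmic-space map from words of length $n$ to triples of size $2^{O(\log^2n)}$. It sends words in the language to feasible triples and all other words to separated triples.*

## 4 Wasserstein barycenter computation

### 4.1 A hole with a degenerate contact point

Suppose convex functions $W_i$ have nonnegative *slack* $Q-\sum W_i$. Any measure carried by the zero set of the slack is then a barycenter of its images under the maps $\nabla W_i/\alpha_i$. We want this measure to have a hole while its images have none. Each $\nabla W_i$ must therefore collapse the hole to a curve.

A *ruled function of type $i$* with data $(a,b)$ is
$$w(x)=\max_\tau\ell_\tau(x),\qquad \ell_\tau(x)=\tau t_i-\tfrac12\tau^2-a(\tau)-b(\tau)s_i. \tag{2}$$
We use such functions on a fixed disc where $|a''|+|b''s_i|\le1/2$. The maximizer $\tau_i(x)$ is then unique, and at $\tau=\tau_i(x)$ we have
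$$\nabla w=\tau e_i-b\,e_i^\perp,\qquad D^2w=\frac{(e_i-b'e_i^\perp)^{\otimes2}}{1+a''+b''s_i}.$$
Thus $w$ is convex, and it is affine on the lines $\tau_i=\text{const}$, its *rulings*. For small data, $w\approx t_i^2/2-a(t_i)-b(t_i)s_i$. We first construct the slack in this linear approximation.

**Lemma 3 (Polynomial model).** *There are a positive definite quadratic form $E$ and a positive definite quartic form $p$ such that $\rho_0=E-1$ and $S_0=\rho_0^2p$ have the following properties.*

1. *$S_0=\sum_i\big(a_i^0(t_i)+b_i^0(t_i)s_i\big)$, where the $a_i^0(\tau)$ are even polynomials divisible by $\tau^4$ and the $b_i^0(\tau)$ are odd polynomials divisible by $\tau^3$.*
2. *$\partial_{s_1}^2S_0>0$ wherever $\rho_0>0$.*
3. *Start at the origin and follow at most three segments, each parallel to some $e_i^\perp$ and ending on the ellipse $\rho_0=0$. At no point so reached is the ellipse tangent to any $e_j^\perp$.*

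**Lemma 4 (Exact hole).** *For any three weights there are a smooth uniformly convex domain $H\ni0$, smooth ruled functions $w_i$ of type $i$ near $\overline H$, and smooth functions $V_i$ near $\mathbb R^2\setminus H$ with the following properties, where $S=Q-\sum w_i$.*

1. *The data satisfy $a_i=O(\tau^4)$ and $b_i=O(\tau^3)$. We have $S\ge c|x|^4$ near $0$ and $S>0$ on $H\setminus\{0\}$. On $\partial H$, $S$ and $\nabla S$ vanish and $D^2S\neq0$.*
2. *$\sum V_i=Q$, $D^2V_i\succ0$ outside $\overline H$, and $V_i=\alpha_iQ$ for large $|x|$. Near $\partial H$, $V_i=w_i+\beta_iS$ with smooth $\beta_i>0$ summing to one.*
3. *The three rulings through any point have distinct directions, and Lemma 3(3) holds for $\partial H$ and the rulings.*

Near the origin the slack almost vanishes, and the $i$th gradient records essentially only $t_i$. A small amount of barycenter mass placed there is constrained only through its three projections. This yields the embedding.

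**Theorem 5 (Smooth embedding).** *Let $d=2$, and fix $k$ and three rational weights. There are $\Lambda$ and $C$ such that every triple of size $L\ge2$ determines $\mu_1,\mu_2,\mu_3\in\mathcal C(k,\Lambda)$, with $\mu_1$ uniform, and a number $\Theta$ satisfying*
$$\mathcal B^*\le\Theta\ \text{ if the triple is feasible},\qquad \mathcal B^*\ge\Theta+L^{-C}\ \text{ if it is separated}.$$
*The number $\Theta$ and the values of the densities can be computed to $b$ bits in space $\mathrm{poly}(b,\log L)$.*

### 4.2 Consequences for barycenter optimization

**Theorem 6 (Main theorem).** *Fix $d\ge2$, $m\ge3$, $k\ge1$ and positive rational weights. For some $\Lambda$, BAR is P-complete under polylogarithmic-space reductions, even when $\mu_1$ is uniform. The reduction sends words of length $n$ to grids with $N=2^{O(\log^2n)}$.*

Call an iterative method *parallel* if, at target accuracy $\varepsilon$:

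- its state has at most $\exp(\operatorname{polylog}(1/\varepsilon))$ bits;
- its initialization and each iteration are computable in work space $\operatorname{polylog}(1/\varepsilon)$, reading the previous state and density values of polylogarithmic precision.

The method *solves* an instance if it stops with one of the following:

- a number within $\varepsilon$ of $\mathcal B^*$;
- a finitely supported $\nu$ with $\mathcal B(\nu)\le\mathcal B^*+\varepsilon$;
- continuous piecewise affine potentials on a triangulated grid with $\mathcal D(f)\ge\mathcal B^*-\varepsilon$.

**Corollary 7 (No linear convergence).** *Suppose a parallel method solves all instances in the class of Theorem 6 within $T(\varepsilon)$ iterations. Then every language in P is decidable in space $T(2^{-C\log^2n})\operatorname{polylog}n$, with $C$ depending on the language. In particular:*

1. *$T(\varepsilon)=\operatorname{polylog}(1/\varepsilon)$ implies $\mathrm P\subseteq\mathrm{polyL}$ and PSPACE = EXP.*
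2. *$T(\varepsilon)=\exp\big(o(\sqrt{\log(1/\varepsilon)})\big)$ implies that every language in P is decidable in space $n^{o(1)}$.*

**Remark 8.** The model allows grid $c$-transforms, pushforwards, Fourier transforms, Sinkhorn steps and arbitrary linear solves (Csanky, 1976). By the proof of Proposition 1, it also allows complete two-marginal transport solves. It therefore covers finite-precision implementations of SGA and of its accelerated, sequential and adaptive variants, as well as Newton and fixed-point methods. The complexity assumption is necessary: if $\mathrm P\subseteq\mathrm{polyL}$, a single iteration suffices.

## A Technical Details

### A.1 Technical lemma

**Lemma 9.** *Let $\{\rho=0\}$ be a closed curve on which $\nabla\rho\ne0$, and let $w$ be convex near it with Hessian of rank one. Put*
$$\gamma=D^2w(\nabla\rho^\perp,\nabla\rho^\perp),\qquad g=D^2\rho(\nabla\rho^\perp,\nabla\rho^\perp).$$
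*Suppose $g>0$ at the points of the curve where $\gamma=0$. For $A\in C^2$ and $0<\eta\le1$, let $M=D^2(w+\eta A\rho^2)$. Then $\det M=2\eta A\gamma+O(\eta\rho)$. For each $c_0>0$ there is $c>0$, independent of $\eta$, such that wherever $A\ge c_0$ and $0<\rho\le c$,*
$$\det M\ge c\eta(\gamma+\rho),\qquad M\succeq c\eta(\nabla\rho\otimes\nabla\rho+\rho I).$$

*Proof.* Let $s$ be a unit vector in the kernel of $D^2w$, so that $\gamma=\rho_s^2\,\Delta w$. Expanding the determinant gives
$$\eta^{-1}\det M=2A\gamma+\rho\big(2A\rho_{ss}\Delta w+4A_s\rho_s\Delta w+4\eta A^2g\big)+O(\rho^2).$$
Where $\gamma$ and $\rho$ are small, $\rho_s$ is small and $\rho_{ss},g\ge c$. Elsewhere the first term dominates for small $\rho$. This proves the determinant bound.

The trace is positive and bounded, so $M\succeq c(\det M)I$. Finally, take $v=\nabla\rho$ in the inequality $M(v^\perp,v^\perp)M\succeq(\det M)\,v\otimes v$, and note that $M(v^\perp,v^\perp)=\gamma+O(\rho)$. ∎

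### A.2 Proof to Proposition 1

The value $\mathcal B^*$ is Lipschitz in the inputs for the distance $W_1$. Replace the densities by grid measures whose masses are multiples of $N^{-d-1}$. This changes $\mathcal B^*$ by $O(1/N)$. The multimarginal formulation is then a linear program with $O(N^{dm})$ variables, so BAR is in P.

For $m=2$ we have $\mathcal B^*=\frac12\alpha_1\alpha_2W_2^2(\mu_1,\mu_2)$. After rounding, this is a bipartite minimum-weight perfect matching problem with polynomially bounded integer weights. Such problems have uniform circuits of polylogarithmic depth and quasi-polynomial size (Fenner, Gurjar and Thierauf, 2016), so they are solvable in polylogarithmic space. For $d=1$, average the quantile functions. ∎

### A.3 Proof to Lemma 2

**From a computation to a game.** Write a polynomial-time one-tape computation as
$$z_{t+1}(j)=R\big(z_t(j-1),z_t(j),z_t(j+1)\big),$$
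with cyclic cell index $j\in\{0,1\}^b$ and $b=O(\log n)$. Acceptance means $z_{2^b}(0)=1$. Regard the symbols as elements of the field $\mathbb F$ of size $2^{2b}$, so that $R$ is a polynomial of bounded degree.

Let $Z_t$, $I_0$ and $I_1$ be the multilinear extensions of $z_t$, of equality and of the successor relation. Then
$$Z_{t+1}(y)=\sum_{j^-,j,j^+}I_0(y,j)\,I_1(j^-,j)\,I_1(j,j^+)\,R\big(Z_t(j^-),Z_t(j),Z_t(j^+)\big).$$
A prover claims $Z_{2^b}(0)=1$. A verifier reduces each claim about $Z_{t+1}$ to a claim about $Z_t$ as follows.

1. It runs the sum-check protocol (Lund et al., 1992). For each of the $3b$ variables, the prover sends the partial sum as a polynomial of bounded degree. The verifier checks it against the current claim and substitutes a random field element.
2. The prover supplies the three values of $Z_t$ needed for the final check.
3. The prover sends the restriction of $Z_t$ to a quadratic curve through those three points, a polynomial of degree at most $2b$. The verifier checks the three values and keeps the claim at a random point of the curve.

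The verifier checks the last claim, about $Z_0$, directly. An honest prover can always keep a true claim true. A false claim passes the checks and becomes true with probability $O(b/|\mathbb F|)$ per stage. For large $b$ the total error is at most $1/2$.

The verifier stores a clock and $O(b)$ field elements, including the current message. Reading messages and coins bit by bit gives an acyclic graph with $2^{O(b^2)}$ nodes, computable in polylogarithmic space. It has an accepting sink and a rejecting sink. Every other node has two successors and is either a *choice* node or a *coin* node.

Give the accepting sink value 1 and the rejecting sink value 0. The value of a choice node is the maximum of its successors' values, and that of a coin node is their average. The starting value is 1 for accepted words and at most $1/2$ otherwise.

**From the game to a triple.** Number the nodes $v\ge1$ and give $v$ the label $3v$. Draw an *arrow* from the label of a choice node to each successor's label. For a coin node, draw one arrow from $3v+1$ to the first successor's label and one from $3v-1$ to the second's.

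A *move* is a quadruple $(p,q\to p',q')$ with $p+q=p'+q'$. We use the following moves:

- $(l,-l\to l',-l')$ for each arrow $l\to l'$;
- $(3v,3v\to3v+1,3v-1)$ and its negative, for each coin node $v$.

Define an even function $V:\mathbb Z\to[0,1]$. At $3v$ it is the value of $v$. At an auxiliary label $3v\pm1$ it is the value of the corresponding successor, and elsewhere it is zero. Every move satisfies $p\notin\{p',q'\}$ and
$$V(p')+V(q')\le V(p)+V(q). \tag{3}$$

Let $D$ be ten times the largest label. For the $j$th move, give $\lambda_1$ unit atoms at $jD$ and $jD+q'-p$. Give $\lambda_2$ unit atoms at $-jD+p$ and $-jD+p'$. Pairing these atoms in order gives the sums $p,q$, and pairing them crosswise gives $p',q'$.

Write $\delta_{\pm l}=\delta_l+\delta_{-l}$ and set
$$\lambda_3=\sum_j(\delta_{p_j}+\delta_{q_j})+\delta_{\pm\mathrm{accept}}-\delta_{\pm\mathrm{start}}.$$
This measure is nonnegative and symmetric, and its atoms have mass at most 2.

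Suppose the starting value is 1, and fix a winning strategy. For an arrow move, let $x_j$ be the probability of using the arrow. For a coin move, let $x_j$ be half the probability of visiting the node. Use the crosswise pairing with weight $x_j$ and the ordered pairing with weight $1-x_j$. By conservation of probability the sums are distributed as $\lambda_3$. Since $\lambda_3$ is symmetric, the triple is feasible.

Suppose instead that the starting value is at most $1/2$. On the atoms of the $j$th move, let $\varphi_1$ take the values $0$ and $V(q)-V(p')$. Let $\varphi_2$ take the values $V(p)$ and $V(p')$, and put $\varphi_3=-V$. Atoms from different moves cannot occur together in a zero-sum triple. Within a move, (3) gives the first condition in (1). The sum of the integrals is $2V(\mathrm{start})-2\le-1$. ∎

### A.4 Proof to Lemma 3

Use auxiliary linear coordinates $(v,u)$. For small $\kappa>0$, put
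$$D_1=\partial_u,\qquad D_2=\partial_v-\partial_u,\qquad D_3=\partial_u+\kappa\partial_v,\qquad E=u^2+\kappa^2v^2.$$
A linear map takes these three directions to those of the $e_i^\perp$.

Let $\mathcal L=D_1^2D_2^2D_3^2$. A homogeneous constant-coefficient operator of order $n$ annihilates $t_i^n$ and $t_i^{n-1}s_i$ exactly when it is divisible by $D_i^2$. By duality, these six forms span the kernel of $\mathcal L$ in degree $n$. Since $S_0=E^2p-2Ep+p$, part 1 follows if
$$\mathcal L(E^2p)=0,\qquad \mathcal L(Ep)=0. \tag{4}$$
These are four linear equations in the five coefficients of $p$.

At $\kappa=0$, the first condition says that $\partial_u^4(u^4p)=(v+u)^3(Av+Bu)$ for some $A,B$. The second says that $\partial_u^4(u^2p)$ vanishes at $(1,-1)$, which reduces to $B=4A$. The solution space is therefore spanned by
$$p_0=35v^4+49v^3u+35v^2u^2+13vu^3+2u^4.$$
Indeed,
$$\partial_u^4(u^4p_0)=840(v+u)^3(v+4u),\qquad \partial_u^4(u^2p_0)=120(v+u)(7v+6u).$$
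The system has full rank, so (4) has solutions $p\to p_0$ as $\kappa\to0$.

For $p=p_0$, substituting $u=2$ and $v=-1-z$ gives
$$\begin{aligned}
p&=35z^4+42z^3+56z^2+22z+5,\\
10p+4up_u&=2\,(175z^4+14z^3+252z^2+18z+21),\\
12p+8up_u+u^2p_{uu}&=28\,(15z^4-10z^3+30z^2-6z+3).
\end{aligned}$$
Each right side $\sum c_jz^j$ satisfies $c_2>c_3^2/(4c_4)+c_1^2/(4c_0)$. Completing two squares shows that all three forms are positive definite. In particular, $p$ is positive definite for small $\kappa$.

For part 2, write $\rho_0=\omega E$ with $0<\omega<1$. Then
$$\partial_u^2S_0=8u^2p+\omega E\,(4p+8up_u)+\omega^2E^2p_{uu}.$$
On a fixed narrow cone $|u|\le c|v|$, both $4p+8up_u$ and $p_{uu}$ are positive. Outside that cone, the right side at $\kappa=0$ is $u^2$ times
$$8(1-\omega)^2p+2\omega(1-\omega)(10p+4up_u)+\omega^2(12p+8up_u+u^2p_{uu}).$$
This is positive for all $\omega\in[0,1]$. By homogeneity and compactness, positivity persists for small $\kappa$.

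As $\kappa\to0$, the points in part 3 stay bounded and approach the lines $u=\pm1$. The tangents there approach $\partial_v$, which is not a limit of any $D_i$. ∎

### A.5 Proof to Lemma 4

Choose $R_1$ so that the ellipse lies in $|x|<R_1-1$, and put $R=4(R_1+1)$. We work on $|x|\le2R$ and cut off polynomial data far outside the relevant range of $\tau$.

**Step 1: an exact boundary.** Let $\eta$ be small and let $q\in\operatorname{span}(\tau^4,\tau^6,\tau^8)$ be small. Give $w_1$ the data $\eta(a_1^0+q,b_1^0)$ and $w_3$ the data $\eta(a_3^0,b_3^0)$. In the coordinates $(t,s)=(t_2,s_2)$, define $\Gamma$ and $\Psi$ by
$$Q-w_1-w_3=\tfrac12t^2+\eta\Gamma(t,s),\qquad \Psi(\tau,s)=\eta^{-1}\min_t\big\{\tfrac12(t-\tau)^2+\eta\Gamma(t,s)\big\},$$
with the minimum taken near $t=\tau$. Both functions extend analytically to $\eta=0$, where they coincide. For small $\eta$ they are holomorphic on any fixed bounded complex domain.

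Let $\Pi(s)$ be a quadratic with the same leading coefficient as $\rho_0(\tau,\cdot)$. Weierstrass division gives
$$\Psi(\tau,\cdot)=\Pi^2\tilde p+\mathcal R,\qquad \deg\mathcal R\le3,$$
with analytic dependence on all parameters. At $\eta=0$, $q=0$ and $\Pi=\rho_0$, we have $\tilde p=p$ and $\mathcal R=-a_2^0-b_2^0s$.

We choose the two free coefficients of $\Pi$ to annihilate the $s^2$ and $s^3$ coefficients of $\mathcal R$. The implicit function theorem applies. To see this, suppose a variation satisfies
$$2\Pi\dot\Pi p+\Pi^2\dot{\tilde p}+\dot{\mathcal R}=0,\qquad \deg\dot{\mathcal R}\le1.$$
Then $\Pi$ divides $\dot{\mathcal R}$, so $\dot{\mathcal R}=0$ and $\Pi$ divides $\dot\Pi p$. When the line $t=\tau$ meets the ellipse, $p$ is nonzero at the roots of $\Pi$, and so $\dot\Pi=0$. This argument includes double roots.

On a neighborhood of the closed range of such $\tau$, we obtain analytic functions satisfying
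$$\Psi(\tau,s)+a(\tau)+b(\tau)s=\Pi(\tau,s)^2\,\tilde p(\tau,s). \tag{5}$$
Beyond that range, use cutoffs to join $(a,b,\Pi)$ to $(a_2^0,b_2^0,\rho_0)$. Give $w_2$ the data $\eta(a,b)$, and put $\rho(x)=\Pi(\tau_2(x),s_2)$.

Consider the function
$$\tfrac12(t-\tau)^2+\eta\big(\Gamma(t,s)+a(\tau)+b(\tau)s\big).$$
Its minimum over $\tau$ is $S$, and its minimum over $t$ is $\eta\Pi^2\tilde p$. Where $\Pi=0$ and $t$ is the minimizer, it vanishes together with all its first derivatives. Hence $S$ and $\nabla S$ vanish on $\{\rho=0\}$.

As $(\eta,q)\to0$, we have $\rho\to\rho_0$ and $S/\eta\to S_0$ smoothly. Therefore $S=\eta\rho^2p_\eta$ with $p_\eta\to p$ smoothly. Put $H=\{\rho<0\}$.

**Step 2: keeping the quartic contact.** By central symmetry, $a$ is even and $b$ is odd. We choose $q=q(\eta)\to0$ so that $a(0)=a''(0)=b'(0)=0$.

To justify this, differentiate (5) in $q$ at $(\eta,q)=0$. On the ellipse we get
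$$\dot q(t_1)+\dot a(t_2)+\dot b(t_2)s_2=0.$$
Suppose $\dot a(0)=\dot a''(0)=\dot b'(0)=0$. Then $\dot q(t_1)=O(t_2^3)$ along the ellipse near a point with $t_2=0$. At that point $t_1\neq0$, and $t_1$ is a local coordinate by Lemma 3(3). So $\dot q$ has a nonzero triple root. Since $\dot q/\tau^4$ is quadratic in $\tau^2$, this forces $\dot q=0$. The implicit function theorem now gives $q(\eta)$.

With this choice $S=O(|x|^4)$, and the quartic part of $S/\eta$ tends to $p$. Parts 1 and 3 follow for small $\eta$.

**Step 3: the exterior.** Put $K_2=K_3=c_1\rho^2$ and $K_1=(p_\eta-2c_1)\rho^2$. Lemma 3(2) and an expansion at the ellipse give
$$\partial_{s_1}^2S_0\ge c\big((\partial_{s_1}\rho_0)^2+\rho_0\big)\qquad(\rho_0\ge0,\ |x|\le2R).$$
So for small $c_1>0$, the limits at $\eta=0$ satisfy $\partial_{s_i}^2K_i>0$ outside the ellipse.

Set $V_i=w_i+\eta K_i$. These functions sum to $Q$ and have the required form near $\partial H$. By Lemma 9, their Hessians are positive definite in an exterior collar whose width is independent of $\eta$. Beyond the collar, write $V_i=t_i^2/2+\eta g_i$. The $g_i$ converge smoothly, sum to zero and satisfy $\partial_{s_i}^2g_i\ge c$. Thus the Hessians are positive definite there too.

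Choose a smooth even $\phi$ that vanishes on $[-R_1,R_1]$, with $0\le\phi''\le1$ everywhere and $\phi''=1$ for $|t|\ge R_1+1$. Let $\psi$ be a cutoff equal to 1 on $|x|\le R$ and supported in $|x|<2R$. Extend $V_i$ by the formula
$$\tfrac12t_i^2+\eta\psi g_i+\tfrac14\Big(\sum_j\phi(t_j)-3\phi(t_i)\Big).$$
The sum is still $Q$, and nothing changes for $|x|\le R_1$. For $R_1\le|x|\le R$, the Hessian dominates $\frac12e_i\otimes e_i+\eta D^2g_i\succ0$. For $|x|\ge R$, at least two of the $|t_j|$ exceed $R_1+1$, which gives uniform convexity for small $\eta$.

Finally, interpolate to $\alpha_iQ$ on $R'\le|x|\le R'^2$, using a cutoff in $\log|x|/\log R'$. The derivatives of the cutoff contribute $O(1/\log R')$ to the Hessian. Taking $R'$ large proves part 2. ∎

### A.6 Proof to Theorem 5

We may assume that $L$ is large. Fix an even integer $K$, large in terms of $k$, and put
$$r=L^{-3},\qquad h=\frac r{4L},\qquad \delta=h^{K+1}.$$
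Let $\beta$ be a smooth radial probability density supported in $|x|\le1/8$, and let $\bar\beta$ be its marginal under any $t_i$. Define
$$P_i(\tau)=\sum_l\lambda_i(l)\,\bar\beta(\tau/h-l).$$
This function is supported in $|\tau|\le r/2$, and its $j$th derivative is $O(h^{-j})$.

**Step 1: inserting the triple.** Start from Lemma 4. Let $\chi$ be a cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $r_0$ be a small constant, independent of $L$. In (2), replace $a_i(\tau)+b_i(\tau)s$ by
$$\Gamma_i(\tau,s)=\big(1-\chi(\tfrac\tau{r_0})\big)\big(a_i(\tau)+b_i(\tau)s\big)+r_0^4\,\zeta(\tfrac\tau{r_0})\big(1-\chi(\tfrac\tau r)\big)-\delta P_i(\tau)|s|. \tag{6}$$
Here $\zeta\ge0$ is smooth and compactly supported. It equals $u^K$ near $0$, is positive for $0<|u|\le2C_1$, and is at least $C_2$ for $1/2\le|u|\le2C_1$. The constants $C_1,C_2$ are chosen below, before $r_0$.

Call the resulting convex functions $\hat w_i$, their maximizers $\hat\tau_i$, and their slack $\hat S$. On each side of $s=0$, the change in the data is supported in $|\tau|\le Cr_0$ and is $O(r_0)$ in $C^2$. It is also bounded in $C^K$ uniformly in $L$.

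Fix a small disc $\mathbb D=\{|x|\le R_0\}$ on which $S\ge c|x|^4$, and put
$$Z=\{x\in\mathbb D:\ |\hat\tau_i(x)|<2r\text{ for all }i\}.$$
The relation $t_i=\hat\tau_i+\partial_\tau\Gamma_i$ gives $|\hat\tau_i|\le2|x|$ on $\mathbb D$ and $|x|\le Cr$ on $Z$. We claim that
$$\hat S\ge\delta\ \text{ on }\mathbb D\setminus Z,\qquad \hat S\ge-C\delta r\ \text{ on }Z. \tag{7}$$

Using $\hat\tau_i$ as a competitor in the definition of $w_i$ gives
$$\hat S\ge c|x|^4-Cr_0^3(r_0+|x|)+r_0^4\sum_i\zeta(\hat\tau_i/r_0)\big(1-\chi(\hat\tau_i/r)\big),$$
where $c,C$ do not depend on $r_0$ or $\zeta$. Choose $C_1$ so that the right side is at least $r_0^4$ when $|x|\ge C_1r_0$. Then choose $C_2$ so that the same holds whenever some $|\hat\tau_i|\ge r_0/2$.

At all remaining points the first term of (6) vanishes at each $\hat\tau_i$. Thus
$$\hat S\ge r_0^4\sum_i\zeta(\hat\tau_i/r_0)\big(1-\chi(\hat\tau_i/r)\big)-C\delta|x|.$$
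This is at least $cr^K-C\delta\ge\delta$ outside $Z$, and at least $-C\delta r$ on $Z$. This proves (7).

**Step 2: restoring the boundary.** The changes lie on thin strips around the lines $t_i=0$. Let $X_i^\pm$ be the points where these lines meet $\partial H$. Let $F\subset\partial H$ be the finite set of points reached in Lemma 4(3).

Near a point of $F$, each function $w_i+S=Q-\sum_{j\ne i}w_j$ is uniformly convex. Indeed, its Hessian on $\partial H$ is a sum of two nonnegative rank-one matrices with different kernels. The plane $\ell_\tau$ of $w_i$ touches this function from below where the ruling $\tau$ meets $\partial H$. We restore this property, for one index $i$, at each affected point.

*(a)* Near $X_2^\pm$, change $a_1(\tau)$ by the constant that makes $\ell_\tau$ touch $Q-\hat w_2-\hat w_3$ locally from below. This changes $\hat w_1$ near the type-1 rulings through $X_2^\pm$. Let $Y^\pm$ be the other ends of these rulings on $\partial H$.

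*(b)* The points $X_1^\pm$, $X_3^\pm$ and $Y^\pm$ differ from $X_2^\pm$. Consider a type-2 ruling through one of them. For $\tau$ near its parameter, choose $a_2(\tau)$ and $b_2(\tau)$ so that $\ell_\tau$ touches $Q-\hat w_1-\hat w_3$ from below near both ends. This requires two local minima to vanish. Their Jacobian in $(a_2,b_2)$ has rows $(1,s)$ and $(1,s')$, where $s\ne s'$ are the $s_2$-coordinates of the ends. It is therefore invertible.

These minima are expressed by local Legendre transforms, which depend continuously in $C^2$ on a uniformly convex function. By the implicit function theorem, the corrections tend to zero in $C^2$ as $r_0\to0$. For fixed $r_0$, they are bounded in $C^K$ uniformly in $L$. By uniqueness, they vanish unless an end of the ruling lies in a modified strip. They occur on rulings away from the origin, so they do not affect $\mathbb D$ if $R_0$ is small.

Keep the notation $\hat w_i,\hat S$ for the corrected functions. The touching points form arcs that are $C^1$-close to $\partial H$. Together with the unchanged part of $\partial H$, they bound a domain $\hat H$. Near these arcs $\hat S\ge0$, with equality on the arcs. Elsewhere in $\hat H\setminus\mathbb D$, either $\hat S=S$, or $S\ge c$ and the change is small. Hence
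$$\hat S\ge0\quad\text{on }\hat H\setminus\mathbb D.$$
From now on, $\rho$ is the signed distance to $\partial\hat H$, positive outside. Near the boundary, $\hat S=A\rho^2$ with $A\ge c$.

The $V_i$ are uniformly convex on fixed small discs around $F$. Let $\psi$ be a cutoff supported in those discs and equal to 1 near $F$. With $\Delta_i=\hat w_i-w_i$, put
$$\hat V_i=V_i+\psi\Big(\Delta_i-\beta_i\sum_j\Delta_j\Big).$$
For small $r_0$, these functions sum to $Q$ and have positive definite Hessians where $\rho>0$. Near the boundary they equal $\hat w_i+\beta_iA\rho^2$.

We now fix $r_0$. Rulings are tangent to $\partial\hat H$ only on its unchanged, uniformly convex part. So Lemma 9 applies with constants independent of the instance.

**Step 3: matching the Jacobians.** Put $\gamma_i=D^2\hat w_i(\nabla\rho^\perp,\nabla\rho^\perp)$. At any boundary point at most one ruling is tangent, so
$$\Sigma=\gamma_1\gamma_2+\gamma_2\gamma_3+\gamma_3\gamma_1\ge c.$$
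We construct $U_i=\hat w_i+A_i\rho^2$ with $\sum A_i=A$ and
$$\det D^2U_i-\det D^2U_1=\rho^{2k+2}\cdot(\text{a function bounded in }C^k). \tag{8}$$

Start with $A_i=A\,\Sigma^{-1}\prod_{j\neq i}\gamma_j$. By Lemma 9 the determinants agree modulo $\rho$. Suppose they agree modulo $\rho^n$. Adding $c_i\rho^{n+2}$ to $U_i$ changes its determinant by
$$(n+2)(n+1)\,\gamma_ic_i\,\rho^n+O(\rho^{n+1}).$$
The next order can therefore be matched by solving a system
$$\gamma_ic_i-c_*=f_i\quad(i=1,2,3),\qquad c_1+c_2+c_3=0$$
for $(c_1,c_2,c_3,c_*)$, with given $f_i$. Its determinant is $\pm\Sigma$, so it is solvable even where a ruling is tangent. Each step loses a bounded number of derivatives, and (8) follows for large $K$.

At each point some $A_i$ is at least $A/3$. Lemma 9 and (8) then give $\det D^2U_j\ge c\rho$ for all $j$. The traces are positive, so $D^2U_j\succeq c\rho I$ on a fixed collar $0<\rho\le\rho_*$.

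We now join $U_i$ to $\hat V_i$. Let $f$ be a smooth nondecreasing function equal to 0 on $(-\infty,-1]$, equal to 1 on $[0,\infty)$, and convex where $f\le1/2$. For a small constant $\iota>0$, put
$$\vartheta=f\big(\iota\log(\rho/\rho_*)\big),\qquad W_i=(1-\vartheta)U_i+\vartheta\hat V_i\qquad(\rho>0).$$
Differentiation gives
$$D^2W_i=(1-\vartheta)D^2U_i+\vartheta D^2\hat V_i+(\beta_iA-A_i)(3\iota f'+\iota^2f'')\,\nabla\rho\otimes\nabla\rho+O(\iota\rho).$$
The first two terms together dominate $c\rho I$. The third can be negative only if $\vartheta>1/2$ or $A_i>\beta_iA$. In either case, Lemma 9 shows that the first two also dominate $c\,\nabla\rho\otimes\nabla\rho$. For small $\iota$ we conclude that
$$D^2W_i\succeq c\min(\rho,1)\,I\qquad(\rho>0). \tag{9}$$

Set $W_i=\hat w_i$ on the closure of $\hat H$. Values and gradients match across the boundary, so $W_i$ is convex on $\mathbb R^2$. The slack $\hat S=Q-\sum W_i$ now vanishes outside $\hat H$.

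**Step 4: the densities.** Take a fixed large square $\Omega'$ such that $W_i=\alpha_iQ$ near and beyond its boundary. Let $\nu_0$ have density $\det D^2W_1$ on $\Omega'\cap\{\rho>0\}$.

For each $i$, write $z=\tau e_i+\sigma e_i^\perp$. Then $\langle x,z\rangle=\tau t_i+\sigma s_i$ and $dz=\frac23\,d\tau\,d\sigma$. Define
$$G_i=\{z:|\sigma|<\delta P_i(\tau)\},\qquad \tilde\mu_i=(\nabla W_i)_\#\nu_0+1_{G_i}\,dz.$$
The part of $G_i$ with $|\tau-hl|\le h/8$ has area $\omega\lambda_i(l)$, where $\omega=4\delta h/3$. So the three measures have equal mass.

By (6), the subgradients of $W_i$ on the closure of $\hat H$ form $G_i$ together with a null set. On $\overline{G_i}$ we have $W_i^*(z)=\tau^2/2$. By (9), $\nabla W_i$ maps $\{\rho>0\}$ diffeomorphically onto the complement of this subgradient set.

Thus $\tilde\mu_i$ has a density on the whole square $\alpha_i\Omega'$. We take it to be 1 on the subgradient set of the closed hole. Elsewhere it is
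$$\frac{\det D^2W_1}{\det D^2W_i}\circ(\nabla W_i)^{-1}. \tag{10}$$
By (8) and (9), this differs from 1 by $O(\rho^{2k+1})$ near the boundary of the hole. Since $\nabla_z=(D^2W_i)^{-1}\nabla_x$, each $z$-derivative costs at most a factor $\rho^{-2}$. All derivatives of orders $1,\dots,k$ therefore tend to zero as $\rho\to0$.

It follows that the density is $C^k$ on the whole square. Its $C^k$ norm and its positive lower bound are independent of the instance. For $i=1$ it is identically 1.

Let $\mu_i$ be the image of $\tilde\mu_i$ under $z\mapsto z/\alpha_i$. Normalizing the masses and rescaling $\Omega'$ to $[0,1]^2$ changes everything by fixed factors, which we suppress. Put
$$\Theta=\sum_i\int\Big(\frac{|z|^2}{2\alpha_i}-W_i^*(z)\Big)d\tilde\mu_i,\qquad \Phi_i(x,z)=W_i(x)+W_i^*(z)-\langle x,z\rangle\ge0.$$
Expanding the squares and gluing transport plans gives
$$\mathcal B^*-\Theta=\min_\pi\int\Big(\hat S(x)+\sum_i\Phi_i(x,z_i)\Big)d\pi. \tag{11}$$
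The minimum is over measures on tuples $(x,z_1,z_2,z_3)$ whose $z_i$-marginals are the $\tilde\mu_i$.

**Step 5: feasible triples.** Couple $x\sim\nu_0$ with $z_i=\nabla W_i(x)$. This contributes zero to (11).

Next take a measure witnessing feasibility, and view it on the plane through $t_i=l_i$. Convolve it with $\beta$, dilate it by $h$ and multiply its mass by $\omega$. Given $x$ from this measure, let $z_i=t_ie_i+\sigma_ie_i^\perp$, with $\sigma_i$ uniform on $(-\delta P_i(t_i),\delta P_i(t_i))$. The $z_i$-marginal is Lebesgue measure on $G_i$. The integrand in (11) equals $-\sum\sigma_is_i$, which has mean zero. Hence $\mathcal B^*\le\Theta$.

**Step 6: separated triples.** Put $\theta=c_2\delta/L$ with $c_2$ a small constant. For large $L$ we have $\delta/h\le\sqrt\theta$ and $\sqrt\theta=o(h)$. For a large constant $C_3$, define
$$N_i=\big\{z:\ |\tau|\le3r,\ \big||\sigma|-\delta P_i(\tau)\big|\le C_3\theta\big\}.$$

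*Claim A. If $x\in Z$ and $\Phi_i(x,z)\le\theta$, then $z\in G_i\cup N_i$.*

For every $x'$ we have
$$\theta\ge\langle z,x'-x\rangle-W_i(x')+W_i(x).$$
First move $t_i$ by $\pm\sqrt\theta$. Since $\partial_{t_i}W_i=\hat\tau_i$ and $\partial_{t_i}^2W_i\le2$, this gives $|\tau-\hat\tau_i|\le2\sqrt\theta$.

Next take $s'=s_i\pm R_0/2$ and $t'=t_i-\delta P_i'(\hat\tau_i)(|s'|-|s_i|)$. This point has the same maximizer $\hat\tau_i$, and the inequality gives
$$|\sigma|\le\delta P_i(\hat\tau_i)+C\theta+C\sqrt\theta\,\delta/h\le\delta P_i(\tau)+C\theta.$$
This proves Claim A.

*Claim B. If $z\in G_i\setminus N_i$ and $\Phi_i(x,z)\le\theta$, then $x\in\mathbb D$ and $|t_i-\tau|\le h/8$.*

The supporting planes with slopes $(\tau,\pm\delta P_i(\tau))$ give
$$\Phi_i(x,z)\ge(\delta P_i(\tau)-|\sigma|)\,|s_i|,$$
so $|s_i|\le1/C_3$. For $x\in\mathbb D$, the function maximized in the definition of $W_i$ has second $\tau$-derivative at least $-3/2$. Therefore
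$$\Phi_i(x,z)\ge\tfrac13\big(t_i-\tau+\delta P_i'(\tau)|s_i|\big)^2,$$
which gives $|t_i-\tau|\le h/8$ when $x\in\mathbb D$.

The set $\{\Phi_i(\cdot,z)\le\theta\}$ is convex and contains the point $(t_i,s_i)=(\tau,0)$. For large $C_3$, the two estimates show that it misses $\partial\mathbb D$. It therefore lies inside $\mathbb D$, which proves Claim B.

Now take any $\pi$ in (11), and put $\mathcal E=\hat S^++\sum\Phi_i$. For $z\in G_i$, let $l(z)$ be the integer nearest to $\tau/h$. Define
$$\Xi=\sum_i1_{G_i}(z_i)\,\varphi_i(l(z_i)).$$
Then $\Xi\ge-3$, and (1) gives $\int\Xi\,d\pi\le-\omega$.

Suppose $\mathcal E\le\theta$ and $z_i\notin N_i$ for all $i$. We show that $\Xi\ge0$. This is clear if no $z_i$ lies in $G_i$. Otherwise, Claim B and (7) give $x\in Z$, and Claim A gives $z_j\in G_j$ for every $j$. By Claim B, $|t_j-hl(z_j)|\le h/4$ for every $j$. Since $\sum t_j=0$, the three integers sum to zero, and (1) gives $\Xi\ge0$.

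The complementary event therefore has mass at least $\omega/3$. For small $c_2$, we have $\sum_i\tilde\mu_i(N_i)\le C\theta r\le\omega/6$. Hence
$$u:=\pi(\mathcal E>\theta)\ge\omega/6.$$
Claim A also gives $\pi(x\in Z)\le u+\tilde\mu_1(G_1\cup N_1)\le CLu$. The slack can be negative only on $Z$. By (7), the integral in (11) is at least
$$\theta u-C\delta rL\,u\ \ge\ \tfrac12\theta u\ \ge\ \tfrac1{12}\theta\omega\ \ge\ L^{-C},$$
where the first inequality uses $r=L^{-3}$.

**Step 7: computability.** Choose the fixed parameters rational and build the cutoffs from the exponential function. The $W_i$ are then obtained from the $P_i$ by a bounded number of operations of the following kinds:

- arithmetic and composition, including exponentials and logarithms;
- integration, including the Cauchy integrals in Weierstrass division;
- minimization and solution of uniformly nondegenerate equations;
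- differentiation and exact division by a defining function of the boundary.

On each smooth piece we have bounds polynomial in $L$ on more derivatives than these operations use. Each operation can therefore be carried out by Riemann sums, exhaustive search or difference quotients on a grid of mesh $2^{-\mathrm{poly}(b,\log L)}$. This takes space $\mathrm{poly}(b,\log L)$. The same applies to $W_i^*$ and $\Theta$.

To evaluate the density at $z$, search for an approximate minimizer $x$ of $W_i(x)-\langle x,z\rangle$. If $\rho(x)\le c2^{-b}$, return 1. Otherwise (9) shows that $x$ approximates the true minimizer, and we evaluate (10). ∎

### A.7 Proof to Theorem 6

Membership in P is Proposition 1. For $d=2$ and $m=3$, compose Lemma 2 with Theorem 5. Choose $N=L^{O(1)}$ with $N^{-1/2}\le L^{-C}/2$. Output the grid values and a rational threshold in $[\Theta,\Theta+L^{-C}/2]$.

For $m>3$, use the weights $\alpha_1,\alpha_2,\sum_{i\ge3}\alpha_i$ and repeat the third density. For $d>2$, multiply every density by the uniform density on $[0,1]^{d-2}$. Projection gives one inequality between the optimal values and product couplings give the other, so $\mathcal B^*$ is unchanged. ∎

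### A.8 Proof to Corollary 7

Run the method on the instances above, with $\varepsilon=2^{-C\log^2n}$ smaller than one tenth of the gap. Theorem 5 supplies density values in space $\operatorname{polylog}n$.

We do not store the states. Whenever an iteration needs a bit of the preceding state, we recompute that bit. The recursion has depth at most $T(\varepsilon)$, and each level uses space $\operatorname{polylog}n$.

It remains to recover the value from the output. For potentials, evaluate $\mathcal D(f)$ by minimization and quadrature. For a measure, evaluate $\mathcal B(\nu)$ by solving $m$ two-marginal problems as in Proposition 1. Both computations reach accuracy $\varepsilon$ in space $\operatorname{polylog}n$. Comparing the result with $\Theta$ decides the language. The two stated consequences follow by substituting the bounds on $T$. ∎
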